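\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pe}{\mathsf{P}_{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Sharp Thresholds for Exact Recovery\\ in Sub-hypergraph Models of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax threshold for exact recovery, including its leading constant, in the $m$-uniform sub-hypergraph stochastic block model of Liang, Ke and Honorio. The community size $k$ is assumed to grow, with $k/n$ bounded away from one. The order $2\le m\le k$, the number of communities, the number of isolated nodes and the two mean weights may otherwise vary arbitrarily with $n$. Maximizing the total weight inside the communities attains the threshold for all weight distributions on $[0,1]$. When $m=o(k)$, the threshold is determined by swaps of two nodes and by the entropy of the partition. When $m$ is proportional to $k$, both criteria have to be corrected: the degrees within a community fluctuate together, and a small group of unusually sparse communities can be the bottleneck.
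\end{abstract}

\section{Introduction}
Many interactions, such as joint authorship of an article, involve more than two participants and are naturally recorded as hyperedges. Community detection asks for the groups inside which such interactions are strongest. There may be many groups, each may be small, and many participants may belong to none of them.

The $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM) of Liang, Ke and Honorio \cite{LKH} has all these features. Among $n$ nodes there are $r$ hidden communities of size $k$, and the other $s=n-rk$ nodes are isolated. Every set of $m$ nodes carries an independent weight in $[0,1]$, whose mean is $p$ if the set lies in a community and $q$ if it does not. For $p>q$, the main results of \cite{LKH} say that the minimax error probability is bounded away from zero under the first condition below, and tends to zero under the second:
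\begin{equation}\label{eq:old}
\frac{(p-q)^2}{q(1-p)}\le c\,\frac{k\log(n/k)}{\binom km},
\qquad\qquad
\frac{(p-q)^2}{p(1-q)}\ge C\,\frac{k\log n}{\binom km}.
\end{equation}
Here $c<1$ and $C$ is a large constant. The two conditions differ in their constants, their logarithms and their denominators, and the last two discrepancies can be unbounded.

Sharp constants have been found in two kinds of special cases. One is a single community, with $m$ fixed and a regularity condition on the weights \cite{HWX,YS}. The other is a fixed number of communities of linear size, again with bounded $m$ \cite{ABH,KBG,ZT,DW}. The bounds of \cite{CX} for many communities in a graph, and those of \cite{CPSB} for one Gaussian community of growing order, leave constant factors open. We address two questions for the general model:
\begin{itemize}
\item[(i)] Which obstructions prevent exact recovery, and at exactly what signal strength does each appear?
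\item[(ii)] Does weight maximization succeed as soon as all of them disappear?
\end{itemize}

Our contributions answer both. For $m<k$ we define an explicit index $\Gamma$, the minimum of three terms, and prove that the threshold is $\Gamma=1$ (Theorems \ref{thm:LB} and \ref{thm:UB}). The simpler case $m=k$ is settled in Theorem \ref{thm:mk}. Nothing is assumed about $p/q$, about $(1-q)/(1-p)$, or about the growth of $m$. This closes all three gaps in \eqref{eq:old}, and shows that in general neither condition there has the correct order.

\section{Preliminaries}
This section fixes the notation, the model and the index $\Gamma$.

\subsection{Notations}
Logarithms are natural and limits are taken as $n\to\infty$. We write $a\gg b$ for $b=o(a)$, and ``w.h.p.'' for ``with probability tending to one''. Put
\[
N=\binom km,\qquad D=\binom{k-1}{m-1},\qquad \alpha=\frac mk=\frac DN,\qquad \lambda=\log\frac1{1-\alpha}.
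\]
If $m<k$, then $D\ge k-1$. Let $d_a(x)=x\log\frac xa+(1-x)\log\frac{1-x}{1-a}$ be the binary KL divergence. For $0<q<p<1$ put
\[
g=p-q,\qquad \chi=\frac{g^2}{p(1-q)},\qquad K=d_q(p),\qquad K'=d_p(q),\qquad \ell=d_p(0)=\log\frac1{1-p},
\]
\[
I=\min_{x\in[q,p]}\{d_p(x)+d_q(x)\}=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).
\]

\subsection{Definitions}
A \emph{hypothesis} is an unordered family of $r$ disjoint $k$-subsets of $[n]$, called its \emph{blocks}. Let $Y$ be the set of hypotheses. The blocks of the ground truth $y^*\in Y$ are the \emph{communities}. A hyperedge is an $m$-subset of $[n]$, and it is \emph{planted} if it lies in a community.

\begin{definition}[$m$-ShSBM \cite{LKH}]
Given $y^*$, the weights $\A_e\in[0,1]$ of the hyperedges are independent. Planted hyperedges have a common law with mean $p$, and all others have a common law with mean $q$. The model is \emph{binary} if both laws are Bernoulli.
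\end{definition}

A set $F$ of hyperedges has weight $\A(F)=\sum_{e\in F}\A_e$ and \emph{density} $\A(F)/|F|$. The density of a community is that of its $N$ hyperedges. The \emph{degree} of a non-isolated node is the weight of the $D$ planted hyperedges containing it. We write $W(y)$ for the total weight of the hyperedges that lie in blocks of $y$. Throughout, we assume
\begin{equation}\label{eq:ass}
k\to\infty,\qquad \limsup k/n<1,\qquad 2\le m\le k,\qquad 0<q<p<1 .
\end{equation}

\begin{remark}
The case $p<q$ reduces to this one on replacing $\A_e$ by $1-\A_e$. Since $\chi\le1$, the sufficient condition in \eqref{eq:old} itself forces $k\to\infty$ and $m<k$.
\end{remark}

Let $m<k$. The index uses two entropies. The first is
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{0<u\le1}\frac{\alpha(\log r+u\log k)}{1-e^{-\lambda u}} .
\end{equation}
It discounts $\log(rk)$ for the dependence between degrees. Taking $u=1$, and using $1-e^{-\lambda u}\le\min\{\alpha,\lambda u\}$, we get
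\begin{equation}\label{eq:Lambda2}
\max\{\log r,\ (\alpha/\lambda)\log(rk)\}\le\Lambda\le\log(rk).
\end{equation}
In particular $\Lambda\sim\log(rk)$ if $m=o(k)$. The second is the entropy per community when all but $\rho$ communities are known:
\[
h_\rho=\frac1\rho\sum_{i=1}^{\rho}\log\binom{s+ik}{k}\quad(1\le\rho\le r),\qquad h=h_r=\frac1r\log\frac{n!}{s!\,(k!)^r}.
\]

\begin{definition}[Recovery index]
Let $\Psi(a,b,c)$ be the least $t\ge0$ for which some $x\in[q,p]$ satisfies
\[
d_p(x)\le ta,\qquad d_q(x)\le tb,\qquad d_p(x)+d_q(x)\le tc,
\]
the last constraint being absent if $c=\infty$. Define
\[
\Gamma_1=\frac{DI}{\Lambda},\qquad
\Gamma_2=D\,\Psi\big(\Lambda,\ \log(rs),\ \Lambda+\log s\big),\qquad
\Gamma_3=N\min_{1\le\rho\le r}\Psi\Big(\log\frac r\rho,\ h_\rho,\ \infty\Big),
\]
except that $\Gamma_1=\infty$ if $r=1$ and $\Gamma_2=\infty$ if $s=0$. Set $\Gamma=\min\{\Gamma_1,\Gamma_2,\Gamma_3\}$.
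\end{definition}

The term $\Gamma_1$ corresponds to swapping nodes of two communities, and $\Gamma_2$ to swapping a community member with an isolated node. The term $\Gamma_3$ corresponds to dissolving the $\rho$ sparsest communities and forming $\rho$ new ones from their members and the isolated nodes.

\subsection{Problems}
Let $\Pe$ be the least error probability of an estimator of $y^*$ in the binary model, with $y^*$ uniform on $Y$ and all parameters known.

\begin{definition}
Exact recovery is \emph{impossible} if $\Pe\to1$. It is \emph{possible} if some estimator equals $y^*$ w.h.p., uniformly over $y^*\in Y$ and over all weight laws with means $p$ and $q$.
\end{definition}

Possibility implies $\Pe\to0$. We seek the boundary between these two regions.

\section{Main Results}
We state the lower bound first, then the matching upper bound and its consequences.

\subsection{Lower Bounds}
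\begin{thm}[Lower bound]\label{thm:LB}
Assume \eqref{eq:ass} and $m<k$.
\begin{itemize}
\item[(a)] If $\limsup\Gamma<1$ and $DI+\Lambda\to\infty$, then exact recovery is impossible.
\item[(b)] If $\Pe\to0$, then $DI\to\infty$ and $\liminf\Gamma\ge1$.
\end{itemize}
\end{thm}

Evaluating $\Gamma_2$ for $r=1$ at the minimizer of $d_p+d_q$, and using $\Gamma_1$ for $r\ge2$, gives
\begin{equation}\label{eq:GammaDI}
\Gamma\le DI/\min\{\Lambda,\log(n-k)\}.
\end{equation}
Hence the side conditions on $DI$, here and in Theorem \ref{thm:UB}, are redundant when $\Lambda\to\infty$. By \eqref{eq:Lambda2}, this is the case whenever $r\to\infty$ or $k-m=k^{1-o(1)}$.

\subsection{Upper Bound}
We use the algorithm of \cite{LKH}. It is the maximum likelihood estimator (MLE) in the binary model, and it does not need the values of $p$ and $q$.

\begin{algorithm}[h]
\caption{Weight maximization}\label{alg}
\textbf{Input:} the weights $\A$ and the integers $r,k$.\\
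\textbf{Output:} a maximizer of $W(y)$ over $y\in Y$.
\end{algorithm}

The following non-asymptotic lemma reduces its analysis to binary weights.

\begin{lemma}\label{lem:round}
For all $n,r,k,m$, all $y^*$ and all weight laws with means $p>q$, Algorithm \ref{alg} fails with probability at most $4\Pe$.
\end{lemma}

\begin{thm}[Upper bound]\label{thm:UB}
Assume \eqref{eq:ass} and $m<k$. If $\liminf\Gamma>1$ and $DI\to\infty$, then exact recovery is possible, and Algorithm \ref{alg} achieves it.
\end{thm}

When $m=k$ each community is a single hyperedge. We include this elementary case to cover every order.

\begin{thm}[The case $m=k$]\label{thm:mk}
Assume \eqref{eq:ass} and $m=k$. If $r(1-p)\to0$ and $\liminf h^{-1}\log(1/q)>1$, then Algorithm \ref{alg} achieves exact recovery. If $\limsup h^{-1}\log(1/q)<1$, then exact recovery is impossible. If $\Pe\to0$, then $r(1-p)\to0$.
\end{thm}

The index simplifies for sublinear order.

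\begin{cor}[Sublinear order]\label{cor:sub}
Assume \eqref{eq:ass} and $m=o(k)$. Let
\[
\Gamma_0=\min\Big\{\frac{DI}{\log(rk)},\ \ D\Psi\big(\log(rk),\log(rs),\log(rks)\big),\ \ \frac{NK}{h}\Big\},
\]
omitting the first term if $r=1$ and the second if $s=0$. Exact recovery is possible if $\liminf\Gamma_0>1$ and impossible if $\limsup\Gamma_0<1$. If also $g=o(\min\{q,1-p\})$, then, with the same omissions,
\[
\Gamma_0\sim\frac{D\chi}{\max\{4\log(rk),\ \Phi,\ 2mh/k\}},\qquad
\Phi=\begin{cases}
2\big(\sqrt{\log k}+\sqrt{\log(rs)}\big)^2,& s\le k/r,\\
4\log(rks),& k/r\le s\le rk,\\
2\big(\sqrt{\log(rk)}+\sqrt{\log s}\big)^2,& s\ge rk.
\end{cases}
\]
\end{cor}

For the three models singled out in \cite{LKH}, this reads as follows.
\begin{itemize}
\item \textbf{Hypergraph stochastic block model} ($s=0$): $\Gamma_0=\min\{DI/\log n,\ NK/h\}$.
\item \textbf{Densest sub-hypergraph model} ($r=1$): $\Gamma_0=\min\{D\Psi(\log k,\log s,\infty),\ NK/\log\binom nk\}$.
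\item \textbf{Multipartite hypergraph model} ($s=0$, $p<q$): the first formula applies, because $I$ and $K$ are unchanged by complementing the weights.
\end{itemize}

For linear order, $\Gamma_0$ can err in either direction. In the next two examples $\alpha\in(0,1)$ and $a,b>0$ are fixed. The calculations are in Appendix \ref{app:cor}.
\begin{itemize}
\item \textbf{Dependent degrees.} Let $r=1$, $n=2k$, $Np=a\log k$ and $q=e^{-k^2}$. Then $\Gamma\to a\lambda$, while $\Gamma_0\to a\alpha$. For $1/\lambda<a<1/\alpha$, exact recovery is possible although the expected number of community members of degree zero diverges.
\item \textbf{Sparse communities.} Let $s=0$, $r=\lceil e^k\rceil$, $Np=ak$ and $q=pe^{-bk}$. Then $\Gamma\to a\min\{\alpha,1-e^{-b}\}$, while $\Gamma_0\to a\min\{\alpha,b\}$. If $1-e^{-b}<\alpha$, the bottleneck consists of the $r^{b/(e^b-1)+o(1)}$ sparsest communities.
\end{itemize}

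\subsection{Comparison to the literature}
In the last regime of Corollary \ref{cor:sub}, the critical value of $D\chi$ has order $\log n+m\log(n/k)$. The bounds \eqref{eq:old} place it between $m\log(n/k)$ and $m\log n$. For instance, if $r=2$, $s=0$ and $m\sim\sqrt{\log n}$, they have orders $(\log n)^{1/2}$ and $(\log n)^{3/2}$, while the critical value is $4\log n$.

The closest sharp results are those of Hajek, Wu and Xu \cite{HWX} for $r=1$, $m=2$, and of Yuan and Shang \cite{YS} for $r=1$ and fixed $m$. The combination of a local condition with a global entropy condition appears there. Their Bernoulli corollaries assume that $\log\frac pq$ and $\log\frac{1-p}{1-q}$ are bounded. We remove this assumption and allow all $r$ and $m$. Those papers also give thresholds for specified non-binary laws, whereas ours are minimax over laws with given means, as in \cite{LKH}. For $r=2$, $s=0$ and fixed $m$, Corollary \ref{cor:sub} gives back the thresholds of \cite{ABH,KBG}. The papers \cite{ZT,DW} allow general connection probabilities among a fixed number of large communities. Hou and Liu \cite{HL} obtain a KL threshold of the type $NK=h$ for almost exact recovery of many hidden graphs. Villani and Yang \cite{VY} give finer bounds than Theorem \ref{thm:mk} for planted perfect matchings of fixed order.

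Several of our tools are borrowed. Counting hypotheses by misplaced nodes follows \cite{CX,LKH}. Comparing gained and lost hyperedges with a common threshold, and bounding tails from below by data processing, follow \cite{HWX}. Small sets of probe nodes are used for converses in \cite{ABH,HWX}. Decomposition into cycles is familiar from planted matchings and Hamiltonian cycles \cite{BDTWX}. Typical-set decoding and the counting converse are classical \cite{CT}, and the use of $\min\{1,x\}\le x^u$ is Gallager's \cite{Gal}.

\section{Proofs}
This section proves Theorem \ref{thm:UB}. The lemmas and all other results are proved in the appendix.

From now on the model is binary, except in the proof of Lemma \ref{lem:round}. To show that $\Pe$ has a given limit, we may pass to subsequences. So in each case distinction we assume that one alternative holds along the whole sequence; for example, a positive sequence is either bounded or tends to infinity. Inequalities are asserted for large $n$, and $c$ denotes a positive constant that may change from line to line.

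We use the Chernoff bounds without comment: for $x\in[q,p]$, a set of $M$ planted hyperedges has density at most $x$ with probability at most $e^{-Md_p(x)}$, and a set of $M$ non-planted hyperedges has density at least $x$ with probability at most $e^{-Md_q(x)}$. The estimates $(t/k)^k\le\binom tk\le(et/k)^k$ and $\rho!\ge(\rho/e)^\rho$, with the concavity of $\log$, give
\begin{equation}\label{eq:h}
\log\binom{s+\rho k}{k}-2k\le k\log\Big(\rho+\frac sk\Big)-k\le h_\rho\le h,
\qquad \frac k2\log\frac nk\le h\le k\log\frac{en}k .
\end{equation}
Thus $h\ge ck\log(en/k)\gg1+\log r$, and $h\gg k$ if $n/k\to\infty$.

Two lemmas make our estimates uniform in $p$ and $q$. Let $\vartheta(w)=w+(1-w)\log(1-w)$. This function increases continuously from $0$ to $1$ on $[0,1]$, and $\vartheta(w)\ge w^2/2$.

\begin{lemma}\label{lem:div}
\begin{itemize}
\item[(a)] $d_a(a+w(x-a))\ge\vartheta(w)\,d_a(x)$ for $a\in(0,1)$ and $x,w\in[0,1]$.
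\item[(b)] $I\le\min\{K,K'\}$, \ $K\le(p/q)K'$, and $\vartheta(g/p)\,\ell\le K'\le\ell$.
\item[(c)] $\chi\le g$. If $g\le1/2$ then $\chi\ge I/4$, and otherwise $\chi\ge1/4$.
\end{itemize}
\end{lemma}
In particular, if $m<k$ and $DI\to\infty$, then $D\chi\to\infty$ and $Dg\to\infty$.

\begin{lemma}\label{lem:small}
Let $L,M,\gamma>0$ with $L\gamma\ge2$, and let real numbers $c_e$ satisfy $\sum_e(e^{L|c_e|}-1)\le M$. Then
\[
\PP\Big(\Big|\sum_ec_e(\A_e-\EE\A_e)\Big|>\gamma Mg\Big)\le2e^{-L\gamma MI/8}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:UB}}
By Lemma \ref{lem:round}, it suffices to construct some estimator that succeeds w.h.p.\ in the binary model. Fix $\eps\in(0,1)$ with $\Gamma\ge1+3\eps$. Take $x=q$ in $\Gamma_2$ and $(\rho,x)=(r,p)$ in $\Gamma_3$, and use $I\le K'$ and $\Lambda\ge\log r$. This gives
\begin{equation}\label{eq:basic}
DK'\ge(1+3\eps)\Lambda,\qquad NK\ge(1+3\eps)h,\qquad DI\ge\log r .
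\end{equation}
Since $k$ and $DI$ tend to infinity, also
\begin{equation}\label{eq:big}
mNI=kDI\gg k+\log r .
\end{equation}

For $\eta\in(0,1/2)$, call a $k$-set $S$ \emph{close} if $|S\setminus C|\le\eta k/m$ for some community $C$. A hypothesis is close if all its blocks are. The next two lemmas hold under the assumptions of the theorem.

\begin{lemma}\label{lem:local}
If $m=o(k)$ and $\eta$ is a sufficiently small constant, then w.h.p.\ $W(y)<W(y^*)$ for every close $y\ne y^*$.
\end{lemma}

\begin{lemma}\label{lem:cover}
If $p/q\to\infty$ and $\eta$ is a sufficiently small constant, then for some constant $b>0$ the following holds w.h.p. For every community $C$ and every $J\subseteq C$ with $|J|>\eta k/m$, the hyperedges of $C$ that meet $J$ have weight at least $bNp$.
\end{lemma}

Fix such an $\eta$. If $k/m$ is bounded, also take $\eta<\alpha$, so that the only close sets are the communities. We will construct from the data a family $\T\subseteq Y$ such that
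\begin{equation}\label{eq:goal}
\text{w.h.p., }y^*\in\T\text{ and every member of $\T$ is close.}
\end{equation}
The maximizer of $W$ over $\T$ then equals $y^*$ w.h.p.

\paragraph{Splits.}
Let $\delta,\gamma\in(0,1/2)$ be constants chosen below. A \emph{split} of a $k$-set $S$ is a partition of $S$ into at most $2/\gamma+1$ parts, each of size at most $(1-\delta)k$. There are $e^{O(k)}$ splits. The \emph{cut} of a split consists of the hyperedges in $S$ that lie in no single part. The \emph{level} of $S$ is the least density of such a cut. If the parts have sizes $k_i\le tk$, the number of uncut hyperedges is
\begin{equation}\label{eq:uncut}
\sum_i\binom{k_i}m\le N\sum_i(k_i/k)^m\le Nt^{m-1}.
\end{equation}

Call $S$ \emph{far} if $j(S)=\min_C|S\setminus C|>\delta k$. A far set has a split whose cut contains no planted hyperedge. To find it, start from the sets $S\cap C$ and the singletons of isolated nodes, and merge two parts of size at most $\gamma k/2$ as long as possible. All resulting parts have size at most $\max\{k-j(S),\gamma k\}$. By \eqref{eq:uncut}, this cut has at least $(1-\gamma)Nj(S)/k$ hyperedges, and it has $(1-o(1))N$ hyperedges if $m\to\infty$.

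\paragraph{Bounded $m$.}
We may take $m$ constant. Put $\delta=\eta/m$, so that every $k$-set is close or far. Let $\T$ consist of the hypotheses whose blocks all have level at least $p-\gamma g$. Every cut has at least $\delta N$ hyperedges, so Lemma \ref{lem:div} and \eqref{eq:big} give
\[
\PP(y^*\notin\T)\le re^{O(k)}e^{-\delta\gamma^2NK'/2}\to0 .
\]
The number of sets with $j(S)=j$ is at most $r2^k\binom nj\le r(n/k)^je^{2k}\le re^{jh/k+3k}$. For small $\gamma$ and $j>\delta k$, each has level at least $p-\gamma g$ with probability at most
\[
\exp\{-(1-\gamma)\vartheta(1-\gamma)NKj/k\}\le\exp\{-jh/k-cNK\},
\]
by \eqref{eq:basic}. The union bound is $kre^{3k-cNK}$, which tends to zero by \eqref{eq:big}. This proves \eqref{eq:goal}.

\medskip
For the rest of the proof let $m\to\infty$. Consider a community and at most $2/\gamma+1$ disjoint subsets of it, each of size at most $(1-\delta)k$. Let $U$ be the set of hyperedges lying in one of these subsets. There are $re^{O(k)}$ choices, and $|U|\le Ne^{-\delta(m-1)}$. Apply Lemma \ref{lem:small} to the indicator of $U$, with $M=N$, $L=\delta(m-1)$ and an arbitrarily small constant tolerance. By \eqref{eq:big}, w.h.p.\ and uniformly over these sets,
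\begin{equation}\label{eq:U}
|U|=o(N),\qquad \A(U)=p|U|+o(Ng).
\end{equation}

\paragraph{Sets that are neither close nor far.}
Call a $k$-set $S$ \emph{cohesive} if, for every $J\subset S$ with $\eta k/m<|J|\le\delta k$, the hyperedges in $S$ that meet both $J$ and $S\setminus J$ have density at least $q+wg$. Here $w=1/2$ if $p/q$ is bounded, and $w=b/4$ if $p/q\to\infty$. The number of these hyperedges is at least $N(1-e^{-\eta}-\delta^m)\ge\eta N/3$.

The number of pairs $(C,J)$ with $J\subset C$ and $|J|\le\delta k$, and the number of sets that are not far, are both at most
\begin{equation}\label{eq:midcount}
r\Big(\frac{en}{\delta k}\Big)^{2\delta k}\le\exp\big\{O(\delta\log(e/\delta))\,h+o(h)\big\}.
\end{equation}
Suppose $S$ is neither close nor far, and take $J=S\setminus C$ for the nearest community $C$. None of the hyperedges tested for this $J$ is planted. Hence $S$ is cohesive with probability at most $e^{-\eta w^2NK/6}\le e^{-\eta w^2h/6}$. As $\eta$ and $w$ do not depend on $\delta$, for small $\delta$ w.h.p.\ no such set is cohesive.

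On the other hand, w.h.p.\ all communities are cohesive. If $p/q$ is bounded, each test fails with probability at most $e^{-\eta NK'/24}\le e^{-\eta(q/p)h/24}$, which beats \eqref{eq:midcount} for small $\delta$. If $p/q\to\infty$, the hyperedges inside $J$ have weight $o(Np)$ by \eqref{eq:U}. By Lemma \ref{lem:cover}, the tested density is then at least $bp/2\ge q+wg$. We now fix $\delta$.

\paragraph{Far sets.}
We define $x_1\le\dots\le x_r$ in $[q,p]$ and numbers $t_i\le h$ in two cases.
\begin{itemize}
\item[(I)] If $r$ is bounded or $m=o(k)$, let $x_i=p$ and $t_i=h$.
\item[(II)] If $r\to\infty$ and $k/m$ is bounded, let $Nd_p(x_i)=(1+\eps)\log(r/i)$ and $t_i=h_i$.
\end{itemize}
In case (II) we have $NK'\ge(1+3\eps)\log r$. So $x_i$ exists, and $x_i\ge q+cg$ by Lemma \ref{lem:div}(a). In both cases, therefore, $Nd_q(x_i)\ge cNK\ge ch$. Also $Nd_q(x_i)\ge(1+3\eps)t_i$, because $\Gamma_3\ge1+3\eps$. Put $\xi_i=x_i-\gamma g$. For small $\gamma$, Lemma \ref{lem:div}(a) and a convex combination of the last two bounds give $\xi_i>q$ and
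\begin{equation}\label{eq:xi}
Nd_q(\xi_i)\ge t_i+ch\qquad(1\le i\le r).
\end{equation}
Let $\T$ consist of the hypotheses whose blocks are cohesive and can be ordered so that the $i$th has level at least $\xi_i$.

We first check that $y^*\in\T$. By convexity, $d_p(x_i-\gamma g/2)\ge d_p(x_i)+d_p(p-\gamma g/2)$. So a given community has density below $x_i-\gamma g/2$ with probability at most
\[
\exp\{-Nd_p(x_i)-\gamma^2NK'/8\}\le\zeta i/r,
\]
where $\zeta\to0$ does not depend on $i$. In case (I) this uses $NK'\ge DI/\alpha\gg1+\log r$. The probability that, for some $i$, at least $i$ communities have density below $x_i-\gamma g/2$ is at most $\sum_i\binom ri(\zeta i/r)^i\le\sum_{i\ge1}(e\zeta)^i\to0$. By \eqref{eq:U}, a community of density at least $x_i-\gamma g/2$ has level at least $x_i-\gamma g/2-o(g)\ge\xi_i$. Hence $y^*\in\T$ w.h.p.

Finally, suppose that $y\in\T$ has $\rho\ge1$ far blocks and $r-\rho$ close ones. Since the $\xi_i$ are nondecreasing, the far blocks can be listed as $S_1,\dots,S_\rho$ with $S_i$ of level at least $\xi_i$. We claim that the number of ordered $\rho$-tuples that can be completed to a hypothesis by close blocks is at most
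\begin{equation}\label{eq:tuples}
\exp\Big\{\sum_{i\le\rho}\big(t_i+o(h)\big)\Big\}.
\end{equation}
In case (I) with $n/k\to\infty$, use the bound $\binom nk^\rho$ and \eqref{eq:h}. In case (I) with $n/k$ bounded, the close blocks can be chosen in $e^{o(k)}$ ways, and then the other blocks in at most $e^{\rho h_\rho}\le e^{\rho h}$ ways. In case (II) the close blocks are communities, so the count is at most $r^\rho\prod_{i\le\rho}\binom{s+ik}k$, and \eqref{eq:h} applies again.

For a fixed tuple of far sets, the cuts constructed above are disjoint and non-planted. The required levels are thus reached with probability at most $\exp\{-(1-o(1))\sum_{i\le\rho}Nd_q(\xi_i)\}$. By \eqref{eq:xi} and \eqref{eq:tuples}, the union bound is $\sum_{\rho\ge1}e^{-c\rho h}\to0$. This proves \eqref{eq:goal}, and with it the theorem. \qed

\section{Future work}
Our results do not cover bounded $k$, a single community with $k/n\to1$, or the critical case $\Gamma\to1$. For bounded $k$ a community contains only boundedly many hyperedges, and the large deviation estimates used here are no longer sharp. It would also be of interest to treat unequal community sizes, and to find the threshold for a specified pair of non-binary laws when $m$ grows. Algorithm \ref{alg} is an exhaustive search, and we make no claim about efficient algorithms.

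\appendix
\section{Detailed Proofs}
We first prove the lemmas used for the upper bound. Theorem \ref{thm:LB}, Theorem \ref{thm:mk} and Corollary \ref{cor:sub} follow. For a hypothesis $y$, let $F^+$ be the set of non-planted hyperedges inside its blocks, and $F^-$ the set of planted hyperedges not inside its blocks. Then $|F^+|=|F^-|$ and $W(y)-W(y^*)=\A(F^+)-\A(F^-)$.

\subsection{Proof of Lemma \ref{lem:round}}
We use a theorem of Jogdeo and Samuels \cite{JS}: if a sum of independent Bernoulli variables has an integer mean $t$, then $t$ is a median. By monotonicity, such a sum is at least the integer $t$ with probability at least $1/2$ whenever its mean is at least $t$.

Given $\A$, draw independent $B_e\sim\mathrm{Ber}(\A_e)$. Then $B$ follows the binary model. If Algorithm \ref{alg} fails on $\A$, some $y\ne y^*$ has $\A(F^+)\ge\A(F^-)$. Given $\A$, the sum $\sum_{F^+}B_e+\sum_{F^-}(1-B_e)$ then has mean at least $|F^-|$. So $B(F^+)\ge B(F^-)$ with conditional probability at least $1/2$. On that event the MLE for $B$, with uniform tie-breaking, errs with probability at least $1/2$. This MLE is Bayes optimal, and by symmetry its error probability is $\Pe$ under every $y^*$. \qed

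\subsection{Proof of Lemma \ref{lem:div}}
(a) Let $\kappa(t)=(1+t)\log(1+t)-t$. Since $d_a(x)=a\kappa(\frac{x-a}a)+(1-a)\kappa(\frac{a-x}{1-a})$, it suffices to show $\kappa(wt)\ge\vartheta(w)\kappa(t)$ for $t\ge-1$. We have $\vartheta(w)=\kappa(-w)=\sum_{i\ge2}\frac{w^i}{i(i-1)}$, and the coefficients sum to one. For $t\ge0$, the formula $\kappa(t)=t^2\int_0^1\frac{1-v}{1+vt}\,dv$ gives $\kappa(wt)\ge w^2\kappa(t)\ge\vartheta(w)\kappa(t)$. For $t<0$, both $w^i$ and $|t|^i$ are nonincreasing in $i$, so Chebyshev's sum inequality gives $\vartheta(w|t|)\ge\vartheta(w)\vartheta(|t|)$.

(b) The first claim follows from the definition of $I$, and the third from (a) and monotonicity. For the second, put $x=q+vg$. Taylor's formula and the monotonicity of $1/(1-x)$ give
\[
K=g^2\int_0^1\frac{(1-v)\,dv}{x(1-x)}\le\frac{g^2}q\int_0^1\frac{v\,dv}{1-x}\le\frac pq\,g^2\int_0^1\frac{v\,dv}{x(1-x)}=\frac pqK'.
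\]

(c) Since $g\le p(1-q)\le1$, we have $g^2\le\chi\le g$. Let $\beta=e^{-I/2}$. Then $\beta\ge q+1-p=1-g$, and
\[
2(1-\beta)=(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2\le\frac{g^2}p+\frac{g^2}{1-q}\le2\chi .
\]
If $g\le1/2$, it follows that $I\le2(1-\beta)/\beta\le4\chi$. \qed

\subsection{Proof of Lemma \ref{lem:small}}
If $g>1/2$, the sum has absolute value at most $\sum|c_e|\le M/L<\gamma Mg$. Otherwise put $w=g/(p(1-q))\le1$. Every weight has variance at most $p(1-q)$. Expanding the exponential,
\[
\log\EE e^{\pm wLc_e(\A_e-\EE\A_e)}\le p(1-q)\big(e^{wL|c_e|}-1-wL|c_e|\big)\le\chi\,(e^{L|c_e|}-1).
\]
By Markov's inequality each tail is at most $e^{-(L\gamma-1)M\chi}$, and Lemma \ref{lem:div}(c) finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:local}}
Here $\Lambda\sim\log(rk)$. Index the blocks $S_a$ of a close $y\ne y^*$ and the communities $C_a$ so that $j_a=|S_a\setminus C_a|\le\eta k/m$. The nodes of $C_a\setminus S_a$ \emph{leave} $a$, and those of $S_a\setminus C_a$ \emph{enter} $a$. Let $j=\sum_aj_a$.

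Among the $(m-1)$-subsets of a $(k-1)$-set, a fraction at most $i\alpha$ meet $i$ given nodes. So each leaving node lies in at least $(1-\eta)D$ planted hyperedges with no other leaving node, and
\begin{equation}\label{eq:F}
(1-\eta)jD\le|F^\pm|\le jD .
\end{equation}
The leaving nodes and their destinations determine $F^-$. They can be chosen in at most $\binom{rk}j(j+1)^j\le(2erk)^j$ ways. The remaining vacancies are filled by isolated nodes, so there are at most $(2erk(s+1))^j\le n^{3j}$ close hypotheses with a given $j$.

\paragraph{The case $\log(rk)=o(\log n)$.}
Now $s\sim n$. By \eqref{eq:basic} there is $x\in[q,p]$ with $Dd_p(x)=(1+2\eps)\Lambda$. Since $\Gamma_2\ge1+3\eps$, we have $Dd_q(x)\ge(1+3\eps)\log s$. If $W(y)\ge W(y^*)$, then $F^-$ has density at most $x$ or $F^+$ has density at least $x$. For small $\eta$, the probability that this happens for some close $y$ is at most
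\[
\sum_{j\ge1}\big(2erk\,e^{-(1-\eta)(1+2\eps)\Lambda}\big)^j+\sum_{j\ge1}\big(2erk(s+1)s^{-(1-\eta)(1+3\eps)}\big)^j\to0 .
\]

From now on $\log n=O(\log(rk))$, so $DI\ge c\log n$ by \eqref{eq:GammaDI}. Fix $\gamma\in(0,1)$ with $\vartheta(1-\gamma)(1+3\eps)>1+2\eps$.

\paragraph{Linearization.}
For a non-isolated node $v$, let $Z_v$ be its degree divided by $D$. Fix a $(k-1)$-subset $C_a'$ of each $C_a$. For $v\notin C_a$, let $X_{v,a}$ be the density of the $D$ hyperedges $\{v\}\cup f$ with $f\subseteq C_a'$. Put
\[
\Delta(y)=\sum_a\Big(\sum_{v\text{ enters }a}X_{v,a}-\sum_{v\text{ leaves }a}Z_v\Big),
\qquad W(y)-W(y^*)-D\Delta(y)=\sum_ec_e\A_e .
\]
By \eqref{eq:F}, the last sum has mean at most $\eta jDg$.

If $v$ enters $a$, the hyperedges $\{v\}\cup f$ with $f\subseteq C_a'\cap S_a$ occur both in $F^+$ and in $X_{v,a}$, and there are at least $(1-\eta)D$ of them. Hence at most $2\eta jD$ non-planted hyperedges have $c_e\ne0$. They have $|c_e|\le2$, since a hyperedge occurs in at most two variables $X_{v,a}$. A planted hyperedge with $t$ leaving nodes has $0\le c_e\le t$, and $c_e=0$ if $t\le1$. For $t\ge2$ the number of such hyperedges is at most $\sum_a\binom{j_a}t\binom{k-t}{m-t}\le jD\eta^{t-1}/t!$. Consequently
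\[
\sum_e(e^{L|c_e|}-1)\le jD\Big(2\eta e^{2L}+\sum_{t\ge2}\frac{\eta^{t-1}e^{Lt}}{t!}\Big).
\]
Choose a constant $L\ge8/\gamma$ with $L\gamma DI/32\ge4\log n$. Then choose $\eta\le\gamma/4$ so small that the bracket is at most one. Lemma \ref{lem:small}, with $M=jD$ and tolerance $\gamma/4$, has failure probability at most $2n^{-4j}$. So w.h.p.
\begin{equation}\label{eq:lin}
W(y)-W(y^*)\le D\Delta(y)+\gamma jDg/2\qquad\text{for all close }y .
\end{equation}

\paragraph{Rescaling.}
Put $\tilde X=q+(X-q)/(1-\gamma)$ and $\tilde Z=p+(Z-p)/(1-\gamma)$, so that
\begin{equation}\label{eq:shift}
(1-\gamma)(\tilde X-\tilde Z)=X-Z+\gamma g .
\end{equation}
On $[q,p]$ define the convex functions
\[
\varphi(x)=Dd_p\big(p+(1-\gamma)(x-p)\big),\qquad \psi(x)=Dd_q\big(q+(1-\gamma)(x-q)\big).
\]
Then $\varphi$ decreases to $0$, $\psi$ increases from $0$, and the binomial moment generating function gives
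\begin{equation}\label{eq:mgf}
\EE e^{\psi'(x)(\tilde X-x)}=e^{-\psi(x)},\qquad \EE e^{-\varphi'(x)(x-\tilde Z)}=e^{-\varphi(x)} .
\end{equation}
The minimizer $x_*$ of $\varphi+\psi$ is interior. Let $\sigma=\psi'(x_*)=-\varphi'(x_*)>0$. By Lemma \ref{lem:div}(a) and $\Gamma\ge1+3\eps$, if $r\ge2$ then
\begin{equation}\label{eq:A}
(\varphi+\psi)(x_*)\ge(1+2\eps)\log(rk).
\end{equation}
Likewise, if $s\ge1$, then every $x\in[q,p]$ satisfies at least one of
\begin{equation}\label{eq:B}
\varphi(x)\ge(1+2\eps)\log(rk),\quad \psi(x)\ge(1+2\eps)\log(rs),\quad(\varphi+\psi)(x)\ge(1+2\eps)\log(rks).
\end{equation}

\paragraph{Cycles.}
Give isolated nodes the label $0$. Represent a node $v$ that moves from label $a$ to label $a'$ by an arc $a\to a'$ with \emph{score} $\tilde X_{v,a'}-\tilde Z_v$. The first term is omitted if $a'=0$, and the second if $a=0$. The arcs of $y$ form a directed multigraph with equal in- and out-degrees. It decomposes into at most $j$ simple cycles. We will show that w.h.p.\ every possible simple cycle has total score less than $1/((1-\gamma)D)$. Then \eqref{eq:shift} gives $D\Delta(y)<j-\gamma jDg$. Since $Dg\to\infty$, the lemma follows from \eqref{eq:lin}.

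The variables in a simple cycle use disjoint sets of hyperedges, with one exception. If $m=2$, the two arcs of a $2$-cycle avoiding $0$ may share one hyperedge. In that case we replace one occurrence by an independent copy, which changes the score by at most $1/((1-\gamma)D)$. It remains to show that w.h.p.\ all scores so modified are negative.

By \eqref{eq:mgf} and \eqref{eq:A}, the score $V$ of an arc avoiding $0$ satisfies $\EE e^{\sigma V}\le(rk)^{-1-2\eps}$. There are at most $(rk)^t$ cycles of length $t$ avoiding $0$. The union bound for them is $\sum_{t\ge2}(rk)^{-2\eps t}\to0$.

A cycle through $0$ has score $\tilde X+V-\tilde Z$. Here $\tilde X$ comes from its first arc, $\tilde Z$ from its last, and $V$ is the total score of its $t\ge0$ middle arcs. There are at most $rks(rk)^t$ such cycles. If $(\varphi+\psi)(x_*)\ge(1+\eps)\log(rks)$, Markov's inequality with exponent $\sigma$ gives the union bound $(rks)^{-\eps}\sum_{t\ge0}(rk)^{-2\eps t}\to0$. This covers bounded $rs$, because then $r\ge2$ and \eqref{eq:A} applies.

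Otherwise $rs\to\infty$, and one of the first two inequalities in \eqref{eq:B} holds at $x_*$.
\begin{itemize}
\item If the second holds, choose $x_0\le x_*$ with $\psi(x_0)=(1+\eps)\log(rs)$. Put $Q=rs$ and
\[
(T_1,T_2,T_3)=(\tilde X-x_0,\ V,\ x_0-\tilde Z),\qquad(\sigma_1,\sigma_2,\sigma_3)=(\psi'(x_0),\ \sigma,\ -\varphi'(x_0)).
\]
\item If the first holds, choose $x_0\ge x_*$ with $\varphi(x_0)=(1+\eps)\log(rk)$. Put $Q=rk$, and take the same two triples in reverse order.
\end{itemize}
In both cases $0\le\sigma_1\le\sigma_2\le\sigma_3$ by convexity, and \eqref{eq:B} at $x_0$ yields $(\varphi+\psi)(x_0)\ge(1+\eps)\log(rks)$.

Suppose $T_1+T_2+T_3\ge0$, and let $i$ be the first index with $T_1+\dots+T_i\ge0$. Summation by parts gives $\sum_{l\le i}\sigma_lT_l\ge0$. For given $t$, the variable $T_1$ can be chosen in $Q$ ways, the pair $(T_1,T_2)$ in at most $Q(rk)^t$ ways, and the triple in at most $rks(rk)^t$ ways. Apply Markov's inequality and \eqref{eq:mgf} separately for $i=1,2,3$. The total probability is at most
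\[
Q^{-\eps}+\big(Q^{-\eps}+(rks)^{-\eps}\big)\sum_{t\ge0}(rk)^{-2\eps t},
\]
which tends to zero. \qed

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
By \eqref{eq:basic}, $D\ell\ge(1+3\eps)\Lambda$. Suppose first that $D\ell\ge(1+2\eps)\log(rk)$. Let $j=\lfloor\eta k/m\rfloor+1$. Weights are nonnegative, so it suffices to treat the at most $(rk)^j$ sets $J$ of size $j$. Each meets at least $(1-\eta)jD\ge\eta N/2$ hyperedges of its community. By Lemma \ref{lem:div}(a), their density is at most $b_0p$ with probability at most
\[
\exp\{-\vartheta(1-b_0)(1-\eta)jD\ell\}\le(rk)^{-(1+\eps)j},
\]
provided that the constants $b_0$ and $\eta$ are small. So $b=b_0\eta/2$ works.

Now suppose $D\ell<(1+2\eps)\log(rk)$. Then $\alpha\ge c$ by \eqref{eq:Lambda2}. Also $p\le1/2$, since otherwise we would have both $D\ell\gg\log k$ and $D\ell\ge(1+3\eps)\log r$. Put $\mu=N\ell$, so that $\mu\ge DI\to\infty$.

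The present hyperedges of a community can be generated by drawing $M\sim\mathrm{Poisson}(\mu)$ independent uniform $m$-subsets and ignoring repetitions. Given $M$, a node has degree zero with probability $e^{-\lambda M}$. So for $u\in[0,1]$,
\begin{equation}\label{eq:gal}
\PP(\text{some degree is zero})\le r\,\EE\min\{1,ke^{-\lambda M}\}\le rk^ue^{-\mu(1-e^{-\lambda u})}.
\end{equation}
For a small constant $v>0$, restricting \eqref{eq:Lambda} to $u\ge v/\lambda$ increases the infimum by a factor of at most $v/(1-e^{-v})$. We can therefore choose $u\in[v/\lambda,1]$ with
\[
\mu(1-e^{-\lambda u})\ge(1+2\eps)(\log r+u\log k).
\]

Delete each present planted hyperedge independently, so that $p$ drops to $p'=1-e^{-\ell/(1+\eps)}$. The deletion probability is $(p-p')/p\ge e^{-\ell}\eps/(1+\eps)\ge\eps/4$. Apply \eqref{eq:gal} with $\mu/(1+\eps)$ in place of $\mu$. After deletion, some degree is zero with probability at most $e^{-c\mu}$. A node of degree at most $b\mu$ loses all its hyperedges with probability at least $(\eps/4)^{b\mu}$. Hence such a node exists with probability at most $(4/\eps)^{b\mu}e^{-c\mu}$, which tends to zero for small $b$. As $\mu\ge Np$, the lemma follows. \qed

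\subsection{Proof of Theorem \ref{thm:LB}}
We begin with two reductions. Two hypotheses related by a swap of two nodes give different laws to at most $4D$ hyperedges. Their Bhattacharyya coefficient is thus at least $e^{-2DI}$. The MLE has error $\Pe$ under each of them, so the two-point bound gives $\Pe\ge e^{-4DI}/4$. Therefore (b) follows from (a), applied along subsequences.

In (a) we may assume $DI\to\infty$. Indeed, suppose that $DI$ is bounded and $\Lambda\to\infty$. Increase $p$ and decrease $q$ until $DI=\min\{\Lambda,\log(n-k)\}^{1/2}$. The new model has $DI\to\infty$, and $\Gamma\to0$ by \eqref{eq:GammaDI}. The original model is obtained from it by passing each weight through a binary channel, which cannot decrease $\Pe$.

The next three lemmas assume \eqref{eq:ass}, $m<k$ and $DI\to\infty$. In them $\eps\in(0,1/2)$ and $c>0$ are constants.

\begin{lemma}\label{lem:block}
Suppose $\rho\in[r]$ and $x\in[q+cg,p]$ satisfy $h_\rho\ge ch$, $Nd_p(x)\le(1-\eps)\log(r/\rho)$ and $Nd_q(x)\le(1-\eps)h_\rho$. Then $\Pe\to1$.
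\end{lemma}
\begin{lemma}\label{lem:swap}
If $m\le\log^2k$ and $\min\{\Gamma_1,\Gamma_2\}\le1-\eps$, then $\Pe\to1$.
\end{lemma}
\begin{lemma}\label{lem:zero}
If $D\ell\le(1-\eps)\Lambda$, then $\Pe\to1$.
\end{lemma}

Let $\Gamma\le1-\eps$. If $NK<h/2$, apply Lemma \ref{lem:block} with $(\rho,x)=(r,p)$. So assume $NK\ge h/2$.

Suppose that $\Gamma_3\le1-\eps$, with witnesses $\rho$ and $x$. If $x-q\ge cg$, then $h_\rho\ge Nd_q(x)\ge c^2h/4$, and Lemma \ref{lem:block} applies. If $x-q=o(g)$, then Lemma \ref{lem:div} gives
\[
DI\le NK'\le(1+o(1))Nd_p(x)\le(1-\eps+o(1))\log r .
\]
So $r\ge2$ and $\Gamma_1\le1-\eps/2$. After decreasing $\eps$, we may thus assume $\min\{\Gamma_1,\Gamma_2\}\le1-\eps$.

By Lemma \ref{lem:swap}, only $m>\log^2k$ remains. In that case $DK=\alpha NK\ge cm\log(en/k)\gg\log n$. Whichever of $\Gamma_1,\Gamma_2$ is small, there is $x\in[q,p]$ with $Dd_p(x)\le(1-\eps)\Lambda$ and $Dd_q(x)\le2\log n$. By Lemma \ref{lem:div}(a), the second inequality forces $x=q+o(g)$. The first then gives
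\[
DK'\le(1-\eps+o(1))\Lambda=o(DK).
\]
By Lemma \ref{lem:div}(b), $p/q\to\infty$ and $\ell\sim K'$. Lemma \ref{lem:zero} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:block}}
For probability measures $P,P'$ and an event $E$ with $P'(E)\ge1/2$, the data processing inequality gives
\begin{equation}\label{eq:dp}
P(E)\ge\tfrac14\exp\{-\mathrm{KL}(P'\|P)/P'(E)\}.
\end{equation}
Put $x'=\min\{1,q+(1+\gamma)(x-q)\}$. By Lemma \ref{lem:div}(a), we can fix $\gamma>0$ so that $Nd_q(x')\le(1-\eps/2)h_\rho$. Call a community \emph{sparse} if its density is at most $x'$, and let $\pi$ be the probability of this event. If its weights were $\mathrm{Ber}(x)$, it would be sparse w.h.p.\ by Chebyshev's inequality, because $x(1-x)\le p(1-q)$ and $N\chi\to\infty$. So \eqref{eq:dp} gives $\pi\ge\frac14(\rho/r)^{1-\eps/2}$.

Let $R\sim\Bin(r,\pi)$ be the number of sparse communities. If $r/\rho\to\infty$, then $R\ge\rho$ w.h.p. If $r/\rho$ is bounded, then $Nd_p(x)=O(1)=o(NK')$. Hence $x=p-o(g)$, so $\pi\to1$ and $R=(1-o(1))r$ w.h.p. In both cases, by \eqref{eq:h}, w.h.p.\ $R\ge1$ and $h_R\ge(1-o(1))h_\rho$.

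Reveal to the estimator all communities that are not sparse. The remaining ones are then uniform over $e^{Rh_R}/R!$ possibilities. As a reference law, keep the conditional law of the revealed communities and make all other weights independent $\mathrm{Ber}(q)$. Relative to this law, each hidden community contributes a likelihood ratio of at most
\[
\pi^{-1}e^{N(d_q(x')-d_p(x'))}\le\pi^{-1}e^{Nd_q(x')},
\]
because $d_q-d_p$ is increasing. The conditional success probability of any estimator is at most the largest likelihood ratio divided by the number of possibilities. This is at most
\[
\exp\big\{R\big(\log r+\log(1/\pi)+Nd_q(x')-h_R\big)\big\}.
\]
On the event above it tends to zero, since $\log r+\log(1/\pi)=o(h)$ and $h_\rho\ge ch$. \qed

\subsection{Proof of Lemma \ref{lem:swap}}
Call a swap of two nodes \emph{favorable} if it turns $y^*$ into a different hypothesis without decreasing $W$. Distinct such swaps give distinct hypotheses. If there are $t$ of them, the posterior probability of $y^*$ is at most $1/t$. So it suffices to show that their number tends to infinity in probability.

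\paragraph{Binomial tails.}
We claim that for every $x\in[q,p]$ there is a real $z$ with
\begin{equation}\label{eq:tails}
\begin{aligned}
\pi_p&=\PP(\Bin(D,p)\le z)\ge\tfrac14e^{-(1+\eps)Dd_p(x)},\\
\pi_q&=\PP(\Bin(D,q)\ge z)\ge\tfrac14e^{-(1+\eps)Dd_q(x)}.
\end{aligned}
\end{equation}
Fix $\gamma\in(0,1)$ with $\vartheta(1/(1+\gamma))\ge1/(1+\eps/2)$. Put $x^-=p+(1+\gamma)(x-p)$ and $x^+=q+(1+\gamma)(x-q)$, so that $x^+-x^-=\gamma g$. If $x^-\le0$ take $z=0$, and if $x^+\ge1$ take $z=D$. In these cases \eqref{eq:tails} follows directly from Lemma \ref{lem:div}(a). Otherwise take $z=D(x^-+x^+)/2$. Since $x^\pm(1-x^\pm)\le2p(1-q)$ and $D\chi\to\infty$, w.h.p.\ $\Bin(D,x^-)\le z$ and $\Bin(D,x^+)\ge z$. Now \eqref{eq:dp} and Lemma \ref{lem:div}(a) give the claim.

\paragraph{Decoupling.}
Fix $\tau=\lceil k/(m\log^2(rk))\rceil$ \emph{probe} nodes in each community. Then $r\tau=(rk)^{1-o(1)}$. Let $\G$ be generated by the weights of the hyperedges containing at least two probes. For probes $v,w$ in different communities, let $X_{vw}$ be the weight of the $D$ hyperedges gained when $v$ replaces $w$ in the community of $w$. Among the hyperedges that make up $X_{vw}$, or the degree of $v$, the fraction observed by $\G$ is at most $(\tau-1)\alpha\le\beta$, where $\beta=\log^{-2}(rk)$.

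Let $E$ be an event determined by one of these sums, with $\log(1/\PP(E))=O(\log(rk))$. Given $E$, the $D$ summands are exchangeable, and their law has divergence $\log(1/\PP(E))$ from the product law. By exchangeability and convexity, the successive terms in the chain rule for this divergence are nondecreasing. So the marginal of at most $\beta D$ summands has divergence at most $\beta\log(1/\PP(E))$; this is a form of Han's inequality \cite{CT}. Pinsker's inequality gives
\begin{equation}\label{eq:dec}
\EE\Big|\frac{\PP(E\mid\G)}{\PP(E)}-1\Big|\le\sqrt{2\beta\log(1/\PP(E))}\to0 .
\end{equation}

\paragraph{The case $\Gamma_1\le1-\eps$.}
Apply \eqref{eq:tails} at the minimizer of $d_p+d_q$, and put $\pi=\pi_p\pi_q$. Then $\pi\ge(rk)^{-1+\eps^2}/16$, so $r\tau\pi\to\infty$. Let $E_{vw}=\{\deg v\le z\le X_{vw}\}$ and $\pi_{vw}=\PP(E_{vw}\mid\G)$. On $E_{vw}\cap E_{wv}$, the swap of $v$ and $w$ is favorable.

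Call $\{v,w\}$ \emph{good} if $\pi_{vw},\pi_{wv}\ge\pi/4$. The two conditions defining $E_{vw}$ are independent given $\G$. So by \eqref{eq:dec} and Markov's inequality, w.h.p.\ there are at least $(r\tau)^2/8$ good pairs. Condition on such a $\G$, and put
\[
\Xi=\sum_{\{v,w\}\text{ good}}\frac{\mathbf 1(E_{vw}\cap E_{wv})}{\pi_{vw}\pi_{wv}} .
\]
The event $E_{vw}$ now depends only on hyperedges whose sole probe is $v$. Hence each term has mean one, and terms of disjoint pairs are independent. The product of the terms of $\{v,w\}$ and $\{v,w'\}$, with $w\ne w'$, has mean at most $1/\pi_{vw'}\le4/\pi$. Therefore
\[
\operatorname{Var}(\Xi\mid\G)\le16(r\tau)^2/\pi^2+4(r\tau)^3/\pi=o((r\tau)^4).
\]
So w.h.p.\ the number of favorable swaps is at least $\pi^2\Xi/16\ge c(r\tau\pi)^2\to\infty$.

\paragraph{The case $\Gamma_2\le1-\eps$.}
If $rs$ is bounded, then $r\ge2$ and $DI\le(1-\eps)(\Lambda+O(1))$, so the previous case applies. Let $rs\to\infty$, and apply \eqref{eq:tails} at a witness $x$ for $\Gamma_2$. Then
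\[
r\tau\pi_p\to\infty,\qquad rs\pi_q\to\infty,\qquad r\tau s\pi_p\pi_q\to\infty .
\]
The degrees of the probes are independent given $\G$. By \eqref{eq:dec}, a given community therefore has a node of degree at most $z$ with probability at least $(1-o(1))(1-e^{-\tau\pi_p/4})$. Communities are independent. So, whether $r$ is bounded or not, w.h.p.\ the number $V$ of such communities is at least $c\min\{r,r\tau\pi_p\}$.

Using only the planted weights, select one such node in each of them. The $Vs$ swaps of a selected node with an isolated node gain pairwise disjoint sets of $D$ non-planted hyperedges. Thus the number of favorable swaps dominates $\Bin(Vs,\pi_q)$, whose mean tends to infinity. \qed

\subsection{Proof of Lemma \ref{lem:zero}}
Swapping a node of degree zero with an isolated node, or with a node of degree zero in another community, is favorable. Let $U$ be the number of nodes of degree zero in a given community, and let $\theta=\PP(U\ge1)$. It suffices to show that $U\to\infty$ in probability if $r$ is bounded, and that $r\theta\to\infty$ if $r\to\infty$.

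Use the Poisson representation of Appendix \ref{app:cover}, with $\mu=N\ell\to\infty$. A uniform $m$-subset misses two given nodes with probability at most $(1-\alpha)^2$. Hence
\begin{equation}\label{eq:coupon}
\operatorname{Var}(U\mid M)\le\EE(U\mid M)=ke^{-\lambda M},\qquad\PP(U\ge1\mid M)\ge\tfrac12\min\{1,ke^{-\lambda M}\}.
\end{equation}
The hypothesis of the lemma says that
\begin{equation}\label{eq:allu}
\mu(1-e^{-\lambda u})\le(1-\eps)(\log r+u\log k)\qquad(0\le u\le1).
\end{equation}

Suppose first that $\alpha\to0$, or that $\alpha\ge c$ and $\log r=o(\mu)$. Take $u=1$ in the former case, and $u=v/\lambda$ with a small constant $v$ in the latter. Then \eqref{eq:allu} gives $\lambda\mu\le(1-\eps/2)\log(rk)$. W.h.p.\ $M\le(1+\eps/4)\mu$, and then $ke^{-\lambda M}\ge(rk)^{\eps/4}/r$. Both required conclusions follow from \eqref{eq:coupon}.

Otherwise $\log r\ge c\mu$, so $r\to\infty$. Let $u$ maximize $f(u)=\mu(1-e^{-\lambda u})-u\log k$ on $[0,1]$, and put $\nu=\mu e^{-\lambda u}$. Then $f'(u)=\lambda\nu-\log k$, and optimality gives $\max\{f'(u),0\}=uf'(u)$. By Stirling's formula,
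\[
-\log\PP(M=\lfloor\nu\rfloor)\le\mu-\nu-\lambda u\nu+O(\log\mu).
\]
Together with \eqref{eq:coupon} and \eqref{eq:allu}, this yields
\[
-\log\theta\le\mu-\nu-\lambda u\nu+uf'(u)+O(\log\mu)=f(u)+O(\log\mu)\le(1-\eps+o(1))\log r .
\]
Hence $r\theta\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:mk}}
If $r(1-p)\to0$, then w.h.p.\ all planted hyperedges are present. A hypothesis with $\rho$ false blocks can then tie with $y^*$ only if all these blocks are present. The union bound is $\sum_{\rho\ge1}(re^hq)^\rho$, which tends to zero under the first condition because $\log r=o(h)$. Lemma \ref{lem:round} extends this to all weight laws.

Relative to independent $\mathrm{Ber}(q)$ weights, each hypothesis has likelihood ratio at most $q^{-r}$. Hence $1-\Pe\le q^{-r}/|Y|\le(re^{-h}/q)^r$, which proves the second claim.

If $r(1-p)\ge c$ along a subsequence, then with probability bounded away from zero at least $\min\{2,r\}$ planted hyperedges are absent. A favorable swap then exists, and the MLE errs with conditional probability at least $1/2$. \qed

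\subsection{Proof of Corollary \ref{cor:sub} and the examples}\label{app:cor}
Here $\Lambda\sim\log(rk)\to\infty$ and $\Gamma_3\le NK/h$, so $\Gamma\le(1+o(1))\Gamma_0$. Conversely, let $\Gamma_0\ge1+\eps$ with $\eps<1$. As in \eqref{eq:basic}, $DK'\ge\log(rk)$, and so $NK'\gg\log r$. By Lemma \ref{lem:div}(a), every $x\in[q,p]$ with $Nd_p(x)\le2\log r$ equals $p-o(g)$. It then satisfies $Nd_q(x)\ge(1-o(1))NK\ge(1+\eps/2)h_\rho$ for all $\rho$. Thus $\liminf\Gamma>1$. The first assertion now follows from Theorems \ref{thm:LB} and \ref{thm:UB} and from \eqref{eq:GammaDI}.

If $g=o(\min\{q,1-p\})$, then uniformly in $t\in[0,1]$,
\[
d_q(q+tg)=(1+o(1))\,t^2\chi/2,\qquad d_p(q+tg)=(1+o(1))(1-t)^2\chi/2 .
\]
So $I\sim\chi/4$ and $K\sim\chi/2$. The second term of $\Gamma_0$ is asymptotic to $D\chi/\Phi$, where $\Phi$ is the maximum of $2(\sqrt a+\sqrt b)^2$ subject to $a\le\log(rk)$, $b\le\log(rs)$ and $a+b\le\log(rks)$. At the maximum the last constraint is tight, and $a$ is the point of $[\log k,\log(rk)]$ nearest to $\frac12\log(rks)$. This gives the stated formula. \qed

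\medskip
In the first example, $\Lambda=(\alpha/\lambda)\log k$ and $DK\gg k$. Hence $\Gamma_3\to\infty$, the relevant $x$ in $\Gamma_2$ is $q+o(g)$, and $\Gamma_2\sim DK'/\Lambda\to a\lambda$. With $\log k$ in place of $\Lambda$, the limit is $a\alpha$.

In the second example, $\Lambda\sim k$ and $DI\sim\alpha ak$, so $\Gamma_1\to a\alpha$. Put $x=tp$ and $\rho=r^{1-v}$. Then, uniformly,
\[
Nd_p(x)/k=a(1-t+t\log t)+o(1),\qquad Nd_q(x)/k^2=abt+o(1),\qquad h_\rho/k^2=1-v+o(1).
\]
Optimizing over $v$ gives $\Gamma_3\to a\min_t(1-t+t\log t+bt)=a(1-e^{-b})$. The optimum is at $t=e^{-b}$ and $1-v=b/(e^b-1)$. Taking $t=1$ and $v=0$ gives $NK/h\to ab$.

\end{document}
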